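# The Cost of Hardcoding Numerical Constraints on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The language CPath of Bárcenas and Lavalle extends navigational XPath with qualifiers $\varrho>k$, which compare the number of nodes selected by a union-free path $\varrho$ with a binary constant. We study how large a qualifier becomes when its counting is eliminated, measuring size without sharing of subexpressions.

For negation-free qualifiers of size $N$ and negation-free translations, we prove that the worst-case size is $2^{\Theta(N^2)}$. For a fixed path of $m$ steps the size is polynomial in $k$, and the worst-case degree is $\Theta(m)$. If the translation may use negation, the degree is bounded by an absolute constant, and every qualifier has a translation of size $2^{O(N\log N)}$.

The upper bounds rest on an identity: the total weight of a tree equals the number of iterated caterpillar patterns that it satisfies. The identity also shows that, on finite trees, graded CTL is at most singly exponentially more succinct than the graded $\mu$-calculus.

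## 1. Introduction

A numerical constraint in an XPath query can be replaced by plain navigation. For instance, a node has more than two children named $p$ exactly when it satisfies
$$\downarrow[p]/\!\rightarrow\![p]/\!\rightarrow\![p],$$
where $\downarrow$ is the child axis and $\rightarrow$ is the following-sibling axis. Such a replacement is called *hardcoding*. In this example its size is linear in the constant $k$, and so exponential in the binary length of $k$.

Deeper constraints are harder. Consider the condition that a node has more than $k$ descendants named $p$. The witnesses can be arranged in exponentially many shapes, so a translation that lists the shapes is doubly exponential in the length of $k$. If the nodes are counted along a composed path, then membership in the counted set also depends on the route from the context node. This paper shows how much of this cost is necessary.

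### Motivations and Related Work

Bárcenas and Lavalle [BL14] introduce the counting logic $\mu$TLIN and the query language CPath in order to avoid hardcoding. The same concern motivates [BGLS10], and Gelade [Gel10] studies it for regular expressions. Two statements of [BL14] concern the size of hardcoded constraints.

The first is the succinctness proposition of their Section 3, which removes counting from CPath at exponential cost. Its proof rewrites $\varrho>k$ into a negation-free expression of size linear in $k$. That rewriting does not preserve equivalence, because it moves the constant in $(\varrho_1/\varrho_2)>k$ onto $\varrho_2$. A node with two children, each having one child named $p$, satisfies $(\downarrow/\downarrow[p])>1$ but not its replacement. We show that no negation-free rewriting has the intended size, even if linear is relaxed to a polynomial of fixed degree.

The second statement is that $\mu$TLIN is *at least* exponentially more succinct than the graded $\mu$-calculus. It is derived from a theorem on graded CTL by Bianco, Mogavero and Murano [BMM12]. The encoding of counting in Section 6 of [BL14] splits $k$ between subtrees in all possible ways. Written out, it has length exponential in $k$, which leaves room for a doubly exponential gap. We show that counting alone does not produce one.

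It is known that counting can be eliminated at some cost. Bednarczyk, Charatonik and Kieroński [BCK17] prove this for two-variable logic on ordered trees. One can also apply the translation of conjunctive queries by Gottlob, Koch and Schulz [GKS06] to $k+1$ copies of the path, which gives a bound exponential in $k$. We know of no earlier correct bound polynomial in $k$ for arbitrary CPath paths, and of no earlier superexponential lower bound.

Several of our tools come from elsewhere.

- Iterated caterpillars were used by Gawrychowski and Łopuszański [GŁ17] to bound the size of minor-universal trees. Our identity is an exact counterpart of their counting argument.
- The induction that proves the identity resembles Pajor's proof of the Sauer–Shelah lemma [Paj85] and its equality version for order shattering [ARS02].
- We combine patterns with Valiant's monotone majority formulas [Val84].
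- The lower bound is a fooling-set argument in the style of the formula size games of Adler and Immerman [AI03].

### Contributions and Outline

Section 2 defines the language. In Section 3 we give paths $\varrho_n$ of $3(n+1)$ steps such that every negation-free hardcoding of $\varrho_n>k$ has size at least $\binom{\lceil k/2\rceil}{n}$.

Section 4 proves the counting identity. In Section 5 we apply it to obtain translations of size $2^{O(N)}$ into the graded $\mu$-calculus. They cover graded CTL and, at the root, $\mu$TLIN without converse modalities and without recursion through counting.

Section 6 develops a tool for sums whose terms depend on the route from the context node. With it, Section 7 eliminates counting along arbitrary CPath paths. Negation-free qualifiers get negation-free translations of size $2^{O(N^2)}$, which matches the lower bound. With negation, every qualifier gets a translation of size $2^{O(N\log N)}$. We conclude in Section 8.

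## 2. Counting Path Qualifiers

### 2.1. Syntax and semantics

Trees are finite, ordered and unranked. As in [BL14], each node carries a nonempty set of propositions.

The *axes* are child $\downarrow$, parent $\uparrow$, proper descendant $\downarrow^+$, proper ancestor $\uparrow^+$, following sibling $\rightarrow$, preceding sibling $\leftarrow$, the identity $\varepsilon$, and the universal relation $\top$. The sibling axes are transitive, as in XPath and in the hardcoding of [BL14].

**Definition 2.1 (Syntax).** Paths and qualifiers are given by
$$\varrho::=\alpha_1[\beta_1]/\cdots/\alpha_m[\beta_m],\qquad 
\beta::=\mathsf{true}\mid\mathsf{false}\mid p\mid\neg\beta\mid\beta\vee\beta\mid\beta\wedge\beta\mid\varrho>k,$$
where the $\alpha_i$ are axes and $k\ge0$. We omit $[\mathsf{true}]$.

**Definition 2.2 (Semantics).** The step $\alpha[\beta]$ leads from $x$ to the $\alpha$-successors of $x$ that satisfy $\beta$, and $/$ is composition. The qualifier $\varrho>k$ holds at $x$ if $\varrho$ leads from $x$ to more than $k$ distinct nodes. Two qualifiers are *equivalent* if they agree at every node of every tree.

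CPath has no union inside a path. It has set operations on whole queries, which do not occur in qualifiers and play no role here.

### 2.2. Hardcoding

The *size* of a qualifier is its number of symbols. A proposition is one symbol, constants are binary, and subexpressions are not shared. A qualifier is *positive* if it does not contain $\neg$.

A *formula* is a qualifier in which every constant is $0$. Write $\langle\alpha\rangle\phi$ for $\alpha[\phi]>0$. Then $\alpha_1[\beta_1]/\alpha_2[\beta_2]/\cdots>0$ is equivalent to $\langle\alpha_1\rangle(\beta_1\wedge\langle\alpha_2\rangle(\beta_2\wedge\cdots))$. We therefore treat formulas as modal formulas. This preserves the number of axis occurrences and changes size by at most a constant factor. To hardcode a qualifier is to give an equivalent formula.

## 3. A Lower Bound

Let $a_0,\dots,a_n$ be propositions, and put
$$\pi_r=\ \rightarrow/\downarrow^+[a_r]/\uparrow,\qquad \varrho_n=\pi_0/\pi_1/\cdots/\pi_n .$$

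**Theorem 3.1 (Lower bound).** *Every positive formula equivalent to $\varrho_n>k$ has at least $\binom{\lceil k/2\rceil}{n}$ occurrences of $\rightarrow$.*

Fix such a formula $\phi$. It is satisfiable, so we can remove $\mathsf{false}$ by simplification. Let $d$ be its size.

### 3.1. The trees

A *letter* is a tree of the following shape. Below its root hangs a unary chain of $d+1$ nodes. The last of them has children $v_0,\dots,v_n$, in this order, and each $v_r$ has a single child, which is a leaf.

For $0\le t\le n$ and $A\subseteq\{0,\dots,n-1\}$, the letter $[t,A]$ is labeled as follows:

- the child of the root carries $a_r$ for each $r\in A$;
- the leaf below $v_r$ carries $a_r$ if $r\ge t$;
- every node carries a dummy proposition.

We write $[t,A]\le[t',A']$ if $t\ge t'$ and $A\subseteq A'$. In that case every label of the first letter is present at the corresponding node of the second. A word of letters *embeds* in another if it is letterwise $\le$ a subsequence of it.

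The letters are placed in a fixed context. Take the complete $(2d+1)$-ary tree of height $2d$, and give each node the dummy proposition and all propositions of $\phi$. Call a node *$j$-safe* if its depth is in $[j,2d-j]$ and every non-root node on the path to it, itself included, has at least $j$ siblings on each side. For $j\ge1$, every axis leads from a $j$-safe node to some $(j-1)$-safe node. Hence a $j$-safe node satisfies every subformula of $\phi$ of modal depth at most $j$, and it still does after nodes are added to the tree.

Let $v$ be the node of depth $d$ reached through middle children. For a word $w$, the tree $T(w)$ is obtained by appending to the children of $v$ a start letter $[n,\emptyset]$, followed by the letters of $w$. Let $u$ be the root of the start letter.

The *phase* of a word is computed from left to right. It starts at $0$, and it grows by one at each letter $[t,A]$ such that $A$ contains the current phase.

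**Lemma 3.2.** *In $T(w)$, the number of nodes selected by $\varrho_n$ from $u$ is the number of letters $[t,A]$ of $w$ that are preceded by a prefix of phase at least $t$.*

*Proof.* From the root of a letter, $\pi_r$ leads to the roots of later letters with $r\in A$, and to the nodes $v_r$ of later letters with $t\le r$. From such a node $v_r$, the rest of $\varrho_n$ leads exactly to the node $v_n$ of the same letter. Since $n\notin A$, only nodes $v_n$ are selected.

Thus the node $v_n$ of a letter $[t,A]$ is selected if and only if, for some $r\ge t$, the numbers $0,\dots,r-1$ occur in order in the sets of distinct earlier letters. This says that the phase is at least $t$. ∎

At a node of a letter, call the axes $\uparrow^+$ and $\top$ *exits*. At the root of a letter, $\uparrow$ and $\leftarrow$ are exits too. An exit leads to $v$ or to its original middle child, and both are $(d-1)$-safe. So every subformula $\langle\alpha\rangle\chi$ of $\phi$ is true wherever $\alpha$ is an exit. Every other axis stays inside the letter, except for $\rightarrow$ at its root.

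**Lemma 3.3 (Simulation).** *Let $x,x'$ be corresponding nodes of letters $\ell\le\ell'$ in $T(w)$ and $T(w')$. If the word after $\ell$ embeds in the word after $\ell'$, then every subformula of $\phi$ that is true at $x$ is true at $x'$.*

*Proof.* We use induction on the subformula. Propositions and Boolean connectives are immediate, and exits were treated above. A move inside $\ell$ is copied in $\ell'$. A move to the root of a later letter is answered by its image under the embedding, which preserves the hypothesis. ∎

In particular, if a subformula $\langle\rightarrow\rangle\chi$ holds at the root of a letter followed by the word $U$, then it holds at the root of every letter followed by a word in which $U$ embeds. We may therefore write $U\models\langle\rightarrow\rangle\chi$.

**Lemma 3.4 (Descent).** *Let $\ell\le\ell'$ be letters of $T(w)$ and $T(w')$. Suppose that a subformula $\psi$ of $\phi$ is true at the root of $\ell$ and false at the root of $\ell'$. Then the same holds for some occurrence $\langle\rightarrow\rangle\chi$ in $\psi$ that is not in the scope of another $\langle\rightarrow\rangle$ of $\psi$.*

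*Proof.* We descend in $\psi$, keeping a subformula that is true at a node of $\ell$ and false at the corresponding node of $\ell'$. At a disjunction, choose a disjunct that is true in $\ell$. At a conjunction, choose a conjunct that is false in $\ell'$. At a modality that stays inside the letter, move to a witness and its counterpart.

We never meet an atom or an exit. So the descent ends with some $\langle\rightarrow\rangle\chi$ at the roots. An earlier $\rightarrow$ move would have taken place among the nodes $v_r$. Returning from there to the root without an exit takes more than $d$ moves, which is impossible. ∎

### 3.2. The fooling set

*Proof of Theorem 3.1.* Let $J$ be a set of $n$ odd numbers in $[1,k]$, and put $f(i)=|J\cap[1,i]|$. For $0\le i\le k$ define
$$w_i=[f(i),A_i],\qquad A_i=\begin{cases}\{f(i)\}&\text{if }i+1\in J,\\ \emptyset&\text{otherwise.}\end{cases}$$
For $1\le i\le k$ define $z_i=[f(i-1),A_{i-1}\cup A_i]$. Then $w_{i-1}\le z_i$ and $w_i\le z_i$.

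For $1\le i\le k$, let $F_i$ consist of $k$ copies of a list of all letters $[t,A]$ with $t>f(i+1)$ and $f(i+1)\notin A$. Let $F_0$ be empty. For $0\le i\le k$ put
$$U_i=w_iw_{i+1}\cdots w_k,\qquad Z_i=F_i\,z_{i+1}F_{i+1}\cdots z_kF_k .$$

In $U_0$ the phase before $w_i$ is $f(i)$, so $k+1$ nodes are selected. In $Z_0$, no letter of $z_iF_i$ has $f(i+1)$ in its set. By induction on $i$, the phase is at most $f(i+1)$ throughout $z_iF_i$. So no letter of $F_i$ contributes, and at most $k$ nodes are selected. Therefore $\phi$ is true at $u$ in $T(U_0)$ and false at $u$ in $T(Z_0)$.

We claim that there are nested occurrences $\psi_0,\dots,\psi_k$ in $\phi$ such that $\psi_i=\langle\rightarrow\rangle\chi_i$ lies in the scope of exactly $i$ operators $\langle\rightarrow\rangle$, and
$$U_i\models\psi_i,\qquad Z_i\not\models\psi_i. \tag{1}$$
Lemma 3.4, applied to the start letters, gives $\psi_0$. Suppose that $\psi_i$ is given and $i<k$. Then $\chi_i$ holds at the root of some $w_j$ with $j\ge i$.

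Assume $j>i$. We have $w_j\le z_j$, and $w_{j+1}\cdots w_k$ embeds in $Z_j$. By Lemma 3.3, $\chi_i$ holds at the root of $z_j$, contrary to (1). Hence $j=i$.

Now $w_i\le z_{i+1}$, and $\chi_i$ is false at the root of $z_{i+1}$ by (1). Lemma 3.4 gives $\psi_{i+1}$, and the claim follows.

It remains to show that distinct sets $J,J'$ give distinct occurrences $\psi_k$. Suppose they give the same one. Then they give the same $\psi_i$ for all $i$, since these are the operators $\langle\rightarrow\rangle$ above $\psi_k$. Let $i$ be the least element of the symmetric difference, say $i\in J'$, and mark the objects built from $J'$ with primes. Since $i+1$ is even,
$$f'(i)>f(i)=f(i+1).$$
So every letter of $U'_i$ occurs in the list that defines $F_i$. As $U'_i$ has at most $k$ letters, it embeds in $Z_i$. But $U'_i\models\psi_i$ and $Z_i\not\models\psi_i$, a contradiction. ∎

## 4. A Counting Identity for Trees

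### 4.1. Patterns

A *weighted tree* is a finite rooted tree with a natural number $g(x)$ at each node $x$.

**Definition 4.1 (Patterns).** Events $e$ and patterns $P$ are given by
$$e::=\mathsf w_t\mid\mathsf b_j(P),\qquad P::=(i,e)\qquad(t,i\ge1,\ j\ge2).$$
The event $\mathsf w_t$ holds at $x$ if $g(x)\ge t$. The event $\mathsf b_j(P)$ holds at $x$ if $P$ holds at $j$ or more children of $x$. The pattern $(i,e)$ holds at $x$ if some downward path starting at $x$ contains at least $i$ nodes where $e$ holds.

**Example 4.2.** Give leaves weight $1$ and other nodes weight $0$. Put $P_0=(1,\mathsf w_1)$ and $P_1=(1,\mathsf b_2(P_0))$. The complete binary tree with four leaves satisfies exactly $P_0$, $P_1$, $(2,\mathsf b_2(P_0))$ and $(1,\mathsf b_2(P_1))$. The star with four leaves satisfies exactly $P_0$ and $(1,\mathsf b_j(P_0))$ for $j=2,3,4$.

**Theorem 4.3 (Counting identity).** *The number of patterns that hold at $x$ equals the total weight of the subtree rooted at $x$.*

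*Proof.* We use induction on the height. Let $F(x)$ be the set of patterns that hold at $x$, and let $U$ be the union of the sets $F(y)$ over the children $y$ of $x$.

For an event $e$, let $i_e$ be the largest $i$ with $(i,e)\in U$, or $0$ if there is none. The largest $i$ with $(i,e)\in F(x)$ is $i_e+1$ if $e$ holds at $x$, and $i_e$ otherwise. So $|F(x)|-|U|$ is the number of events that hold at $x$.

Exactly $g(x)$ events $\mathsf w_t$ hold at $x$. If $P\in U$ holds at $d_P$ children, then exactly $d_P-1$ events $\mathsf b_j(P)$ hold at $x$. Hence
$$|F(x)|=|U|+g(x)+\sum_{P\in U}(d_P-1)=g(x)+\sum_y|F(y)|.\qquad∎$$

Define the *rank* of a pattern by
$$\|(i,\mathsf w_t)\|=it,\qquad\|(i,\mathsf b_j(P))\|=(i(j-1)+1)\,\|P\|.$$
The *skeleton* of $(i,e)$ is a tree that will describe the recursion in our formulas. Below its root it has the skeleton of $(i-1,e)$ if $i>1$, and $2j$ copies of the skeleton of $P$ if $e=\mathsf b_j(P)$.

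**Lemma 4.4.** *Let $1\le t\le K$.*

1. *A weighted tree has total weight at least $t$ if and only if at least $t$ patterns of rank at most $K$ hold at its root.*
2. *There are at most $4K^3$ patterns of rank at most $K$.*
3. *The skeleton of $P$ has at most $\|P\|^3$ nodes and height less than $\|P\|$.*

*Proof.* (1) If $(i,\mathsf b_j(P))$ holds, then $i(j-1)+1$ disjoint subtrees satisfy $P$. By induction, a tree that satisfies a pattern has total weight at least its rank.

If the total weight is at least $t$, lower the weights until it is exactly $t$. Then $t$ patterns hold, all of rank at most $t$, and they also hold with the original weights. The converse follows from Theorem 4.3.

(2) Put $q=\sum_{i,l\ge1}(il+1)^{-3}$. Then $q\le\frac18+\zeta(3)^2-1<0.6$, so $\sum_P\|P\|^{-3}=\zeta(3)^2/(1-q)<4$.

(3) For $(i,\mathsf w_t)$ the skeleton is a path of $i$ nodes. Suppose the skeleton of $P$ has $\nu$ nodes and height $\ell$, and put $r=i(j-1)+1$. The skeleton of $(i,\mathsf b_j(P))$ has $i(1+2j\nu)\le5(r-1)\nu\le r^3\nu$ nodes. Its height is $i+\ell<r\|P\|$. ∎

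### 4.2. Sums

Valiant [Val84] proved that the majority function of $n$ variables has a formula of size $O(n^{5.3})$ over $\wedge$ and $\vee$. After padding with constants, each condition "at least $t$ of $n$ given formulas hold" is a positive combination of them of size $n^{O(1)}$. We call such a combination a *threshold*.

From now on, fix $K=2^\lambda$ with $\lambda\ge1$. All constants in $O(\cdot)$ are absolute.

**Definition 4.5 (Cost).** A *measure* $f$ assigns a natural number to every node of every tree. It has *cost* at most $L$ if, for each $1\le t\le K$, a formula of size at most $L$ defines the condition $f\ge t$. *Positive cost* is defined in the same way with positive formulas.

A *direction* $\delta$ is one of the relations child, parent, next sibling and previous sibling. Its transitive closure $\delta^+$ is an axis. We write $\langle\delta^*\rangle\phi$ for $\phi\vee\langle\delta^+\rangle\phi$. The nodes reachable from $x$ by $\delta$, including $x$, form a tree $T_x^\delta$ with root $x$. This tree is a path unless $\delta$ is the child direction.

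Let $\mathrm{Ch}_j\phi=\langle\downarrow\rangle(\phi\wedge\langle\rightarrow\rangle(\phi\wedge\cdots))$, with $j$ copies of $\phi$. It says that at least $j$ children satisfy $\phi$.

**Lemma 4.6 (Sums).** *Let $f,f_1,\dots,f_r$ have cost at most $L$. Then:*

1. *$f_1+\dots+f_r$ has cost at most $(rK)^{O(1)}L$;*
2. *the sum of $f$ over the nodes exactly $a$ levels below $x$ has cost at most $2^{O(a)}K^{O(1)}L$;*
3. *the sum of $f$ over $T_x^\delta$ has cost at most $K^{O(1)}L$.*

*The same holds for positive cost.*

*Proof.* (1) Take a threshold of the $rK$ conditions $f_l\ge t$.

(2) By induction on $a$, the sum equals the number of tuples $(j_1,\dots,j_a,t)$ of positive integers for which the condition $\mathrm{Ch}_{j_1}\cdots\mathrm{Ch}_{j_a}(f\ge t)$ holds. Each such condition forces the sum to be at least $j_1\cdots j_at$. As in Lemma 4.4(1), it suffices to take a threshold over the tuples with product at most $K$. There are at most $K^2\zeta(2)^{a+1}$ of them, and each gives a formula of size $O(K(L+a))$.

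(3) Give $T_x^\delta$ the weights $f$. Translate $\mathsf w_t$ as $f\ge t$. Translate $\mathsf b_j(P)$ as $\mathrm{Ch}_j\widehat P$ for the child direction, and as $\mathsf{false}$ otherwise. Put
$$\widehat{(i,e)}=\langle\delta^*\rangle(\widehat e\wedge\langle\delta^+\rangle(\widehat e\wedge\cdots)),$$
with $i$ copies of $\widehat e$ under $\langle\delta^*\rangle$. By Lemma 4.4(3), a pattern of rank at most $K$ gives a formula of size $K^{O(1)}L$. Now take a threshold, using Lemma 4.4(1) and (2). ∎

In particular, $\downarrow^+[p]>k$ has a positive hardcoding of size polynomial in $k$.

## 5. Succinctness

We use the logics of [BL14, Sections 2 and 5] on finite trees.

- The graded $\mu$-calculus is the forward $\mu$-calculus with operators $E^{>k}X\phi$, meaning that more than $k$ children satisfy $\phi$.
- Graded CTL has Boolean connectives and the operators $E^{>k}X\phi$, $E^{>k}\phi U\psi$ and $E^{>k}G\phi$. The second counts downward paths whose last node satisfies $\psi$ and whose other nodes satisfy $\phi$. The third counts paths to a leaf on which $\phi$ always holds.
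- The logic $\mu$TLIN is a two-way $\mu$-calculus with formulas $\phi>k$, meaning that more than $k$ nodes of the whole tree satisfy $\phi$.

**Theorem 5.1 (Single exponential gap).** *Every graded CTL formula of size $N$ is equivalent on finite trees to a graded $\mu$-calculus formula of size $2^{O(N)}$. The same holds, with equivalence at the root, for $\mu$TLIN formulas that have no converse modalities and whose counting subformulas have no free variables.*

*Proof.* Consider $E^{>k}\phi U\psi$, with $\phi$ and $\psi$ already translated. In the subtree of the current node, delete the proper descendants of all nodes where $\phi$ fails. Give weight $1$ to the remaining $\psi$-nodes and $0$ to the others. The total weight is the number of paths to be counted.

Events and patterns of this tree are defined by
$$\widehat{\mathsf w_1}=\psi,\qquad\widehat{\mathsf w_t}=\mathsf{false}\ \ (t>1),\qquad\widehat{\mathsf b_j(P)}=\phi\wedge E^{>j-1}X\widehat P,$$
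$$\widehat{(i,e)}=\mu x.\big(\widehat e\wedge\phi\wedge\langle\downarrow\rangle\widehat{(i-1,e)}\big)\vee(\phi\wedge\langle\downarrow\rangle x),$$
where the first disjunct is just $\widehat e$ if $i=1$. By Lemma 4.4, a threshold of these formulas gives a translation of size $(k+2)^{O(1)}(|\phi|+|\psi|)$.

The operator $E^{>k}G\phi$ is the case $\psi=\phi\wedge\neg\langle\downarrow\rangle\mathsf{true}$. The factors $(k+2)^{O(1)}$ of all operators multiply to $2^{O(N)}$.

For $\mu$TLIN, take a disjunction over the at most $2^N$ assignments of truth values to the counting subformulas. Given an assignment, let $\chi'$ be $\chi$ with its maximal counting subformulas replaced by their values. The disjunct for the input $\phi$ is the conjunction of $\phi'$ with one check for each subformula $\psi>k$. The check is the translation of $E^{>k}\mathsf{true}\,U\psi'$ or its negation, according to the assigned value. By induction on nesting, only the correct assignment passes all checks at the root. ∎

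## 6. Clock Systems

Whether a path selects a node depends on the route to that node. We now extend Lemma 4.6(3) to weights with such a dependence.

Fix $W\ge2$ and $Q=\{0,\dots,W-1\}$. A *vector* is a map $c:Q\to\{0,\dots,W\}$, and vectors are ordered pointwise. We think of $c_q$ as a clock that, once started, runs until it reaches $W$. For $S\subseteq Q$ put
$$(c\oplus S)_q=\begin{cases}\min(W,c_q+1)&\text{if }c_q>0\text{ or }q\in S,\\0&\text{otherwise.}\end{cases}$$
This operation is monotone in both arguments, and $c\le c\oplus S$.

**Definition 6.1 (Clock systems).** A *clock system* consists of a direction $\delta$, sets $\Gamma_c(y)\subseteq Q$ and measures $g_c$, where $\Gamma_c$ and $g_c$ are monotone in $c$. It has (positive) cost at most $L$ if every $g_c$ does and every condition $q\in\Gamma_c(y)$ is defined by a (positive) formula of size at most $L$.

Put $\mathrm{nx}_c(y)=c\oplus\Gamma_c(y)$. The *run* from $(x,c)$ assigns vectors to $T_x^\delta$ by $c(x)=c$ and $c(z)=\mathrm{nx}_{c(y)}(y)$ for each successor $z$ of $y$. It gives $y$ the weight $g_{c(y)}(y)$. Its total weight is $\Sigma_c(x)$.

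Runs and totals are monotone in the initial vector.

Write $c\rhd d$ if $d=c\oplus S$ for some $S$. For such a pair, let $\gamma_{c,d}$ be the conjunction of the conditions $q\in\Gamma_c$ over all $q$ with $c_q=0<d_q$. It holds at $y$ exactly when $d\le\mathrm{nx}_c(y)$.

A sequence $c^0\rhd\dots\rhd c^r$ changes value at most $W^2$ times. It is determined by the moments at which the clocks start, so there are at most $(r+1)^W$ such sequences for given $c^0$ and $r$. A strictly increasing sequence of this kind is a *chain*. There are $W^{O(W)}$ chains.

**Lemma 6.2 (Patterns in runs).** *Consider a system of cost $L$, and a pattern $P$ of rank at most $K$ whose skeleton has height $\ell$. The condition "$P$ holds at $x$ in the run from $(x,c)$" is defined by a formula of size at most*
$$K^{O(1)}\,2^{O(W)}\,(\ell+W^2+1)^W\,\min\{2^{W^2},(W^2+1)^{\ell+1}\}\;L .$$
*If $L$ bounds the positive cost, the formula can be taken positive.*

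*Proof.* The formula is $\langle\delta^*\rangle\Psi[P,c]$, where
$$\begin{aligned}
\Psi[(i,e),c]={}&\Big(E[e,c]\wedge\bigvee_{c\rhd d}\big(\gamma_{c,d}\wedge\langle\delta^+\rangle\Psi[(i-1,e),d]\big)\Big)\\
&\vee\bigvee_{c\rhd d,\ d\ne c}\big(\gamma_{c,d}\wedge\langle\delta^+\rangle\Psi[(i,e),d]\big),\\
E[\mathsf w_t,c]={}&(g_c\ge t),\\
E[\mathsf b_j(P'),c]={}&\bigvee_{c\rhd d}\big(\gamma_{c,d}\wedge\mathrm{Ch}_j\langle\delta^*\rangle\Psi[P',d]\big).
\end{aligned}$$
For $i=1$ the first disjunct of $\Psi$ is just $E[e,c]$. If $\delta$ is not the child direction, $E[\mathsf b_j(P'),c]$ is $\mathsf{false}$.

*Soundness.* Fix any run, and suppose that $c\le c(y)$. If $\gamma_{c,d}$ holds at $y$, then $d\le c(z)$ for every $z\in\delta^+(y)$. Induction on the definition now shows that $E[e,c]$ implies $e$ at $y$, and $\Psi[P,c]$ implies $P$ at $y$.

*Completeness.* We show by induction on the height of $T_y^\delta$ that if $(i,e)$ holds at $y$, then so does $\langle\delta^*\rangle\Psi[(i,e),c]$, where $c=c(y)$. Follow a witnessing path to the first node $z$ at which $e$ holds or $\mathrm{nx}_c(z)\ne c$. Then $c(z)=c$. Put $d=\mathrm{nx}_c(z)$.

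If $e$ holds at $z$, the induction hypothesis for the successors of $z$ gives the first disjunct at $z$. Otherwise $d\ne c$, and $(i,e)$ holds at the next node of the path. This gives the second disjunct at $z$.

*Size.* Each occurrence of $\Psi$ in the expansion of $\Psi[P,c]$ is reached by a sequence of recursive calls. Call those in the second disjunct *idle*. The sequence is determined by three pieces of data.

- The non-idle calls trace a path from the root of the skeleton. There are at most $K^3$ choices.
- The vectors form a $\rhd$-sequence. There are at most $W^2$ idle calls, since each changes the vector. This leaves at most $(W^2+1)(\ell+W^2+1)^W$ choices.
- The positions of the idle calls are a subset of the at most $W^2$ positions where the vector changes. They are also determined by the number of idle calls in each of at most $\ell+1$ gaps. This gives the minimum in the statement.

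Apart from its recursive calls, each occurrence contributes $O(2^W(WL+K))$ symbols. ∎

Put
$$M_+=2^{W^2}K^W,\qquad M=K\,W^W\min\{2^{W^2},W^\lambda\}.$$
Both are at least $KW^W$.

**Proposition 6.3 (Positive totals).** *In a system of positive cost $L$, each $\Sigma_c$ has positive cost at most $M_+^{O(1)}L$.*

*Proof.* Apply Lemma 6.2, with $\ell<K$, to all patterns of rank at most $K$. Then take a threshold, using Lemma 4.4. ∎

With negation we can avoid the factor $K^W$. We apply Lemma 6.2 only to the patterns that define the classical Strahler number, whose skeletons are shallow. They single out one path, along which we count by subtraction.

**Proposition 6.4 (Totals).** *In a system of cost $L$, each $\Sigma_c$ has cost at most $M^{O(1)}L$.*

*Proof.* Call a size or cost *small* if it is at most $M^{O(1)}L$.

Let $B_0=(1,\mathsf w_1)$ and $B_{s+1}=(1,\mathsf b_2(B_s))$. Then $B_s$ has rank $2^s$ and skeleton height $s$. Let $\sigma_c(y)$ be the largest $s$ such that $B_s$ holds at $y$ in the run from $(y,c)$, or $-1$ if there is none. Since $\lambda^W\le W!\,e^\lambda\le W^WK^2$, Lemma 6.2 gives small formulas for $\sigma_c\ge s$ whenever $0\le s\le\lambda$.

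Fix an initial vector $c^0$. If $\sigma_{c^0}(x)=-1$, the total is $0$. If $\sigma_{c^0}(x)\ge\lambda$, it is at least $K$. By a case distinction, it remains to treat the nodes $x$ with $\sigma_{c^0}(x)=s$, for one fixed $s$ with $0\le s<\lambda$.

Call $y$ *$c$-heavy* if $\sigma_c(y)\ge s$, and *$c$-light* otherwise. Heaviness is monotone in $c$. If $y$ is $c$-light, its successors are $\mathrm{nx}_c(y)$-light, and hence $c$-light.

Let $c(\cdot)$ be the run from $(x,c^0)$. Its nodes $y$ that are $c(y)$-heavy form a path starting at $x$, because two such successors of one node would witness $B_{s+1}$. We call this path the *spine*.

*Step 1: light subtrees.* Put $h_c(y)=0$ if $y$ is $c$-light. Otherwise, with $d=\mathrm{nx}_c(y)$, put
$$h_c(y)=g_c(y)+\sum_{z\text{ a }d\text{-light successor of }y}\Sigma_d(z).$$
We claim that $h_c$ has small cost. If $s=0$, then $h_c=g_c$. So assume $s>0$, in which case $\delta$ is the child direction.

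For a vector $d$, let $Z_d$ be the set of $d$-light nodes with a $d$-heavy parent. It has a small formula, and no node of $Z_d$ lies below another. For $y$ in the subtree of some $z\in Z_d$, let $g'_d(y)$ be its weight in the run from $(z,d)$. Put $g'_d(y)=0$ elsewhere.

For a chain $d=d^0\rhd\dots\rhd d^r$ define
$$\theta_0=\langle\uparrow^*\rangle Z_d,\qquad\theta_{l+1}=\langle\uparrow^+\rangle(\theta_l\wedge\gamma_{d^l,d^{l+1}}).$$
If $\theta_r$ holds at $y$, then the vector at $y$ in that run is at least $d^r$. Moreover, $\theta_r$ holds at $y$ for the chain of vectors that actually occur between $z$ and $y$. So $g'_d\ge t$ is the disjunction over all chains of $\theta_r\wedge(g_{d^r}\ge t)$, which is small.

For $z\in Z_d$, the total $\Sigma_d(z)$ is the sum of $g'_d$ over the subtree of $z$. If $y$ is $c$-heavy and $d\ge c$, its $d$-light children are exactly its children in $Z_d$. Lemma 4.6 and a case distinction on $\mathrm{nx}_c(y)$ prove the claim.

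*Step 2: guessing the chain on the spine.* Let $c^0\rhd\dots\rhd c^r$ be a chain. Put $R_0=T_x^\delta$ and $R_{r+1}=\emptyset$. For $l<r$, let $R_{l+1}$ be the set of $\delta^+$-successors of the nodes of $R_l$ that satisfy $\gamma_{c^l,c^{l+1}}$. These sets decrease and are closed under successors.

Put $\bar c(y)=c^l$ for $y\in R_l\setminus R_{l+1}$. A successor $z$ of such a node $y$ is not in $R_{l+2}$, and it is in $R_{l+1}$ only if $y$ satisfies $\gamma_{c^l,c^{l+1}}$. Hence $\bar c(z)\le\mathrm{nx}_{\bar c(y)}(y)$. In particular, $\bar c(y)\le c(y)$ for all $y$.

We claim that
$$\sum_{y'\in T_y^\delta}h_{\bar c(y')}(y')\le\Sigma_{\bar c(y)}(y), \tag{2}$$
and that the left side is $0$ when $y$ is $\bar c(y)$-light. We use induction from the leaves. Put $d=\mathrm{nx}_{\bar c(y)}(y)$.

- A $d$-light successor $z$ is $\bar c(z)$-light. Its subtree contributes $0$, and $z$ contributes at most $\Sigma_d(z)$ through $h_{\bar c(y)}(y)$.
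- A $d$-heavy successor $z$ contributes only through its subtree, and that contribution is at most $\Sigma_{\bar c(z)}(z)\le\Sigma_d(z)$.

This proves (2). If $y$ is $\bar c(y)$-light, then all its successors are $d$-light and $h_{\bar c(y)}(y)=0$, which proves the second assertion.

Let $G$ be the left side of (2) for $y=x$. If the chain lists the vectors that occur on the spine, then $\bar c$ agrees with the run on the spine, and $G=\Sigma_{c^0}(x)$. Thus $\Sigma_{c^0}(x)$ is the maximum of $G$ over all chains.

*Step 3: subtraction.* For a fixed chain we have
$$G=\sum_{l=0}^r(X_l-Y_l),\qquad X_l=\sum_{y\in R_l}h_{c^l}(y),\qquad Y_l=\sum_{y\in R_{l+1}}h_{c^l}(y).$$
Let $H_l(y)$ be the sum of $h_{c^l}$ over $T_y^\delta$. It has small cost by Step 1 and Lemma 4.6(3).

On $R_l$ we have $c^l\le c(y)$, so all nonzero terms of $X_l$ and $Y_l$ lie on the spine. Hence $X_l$ and $Y_l$ are the maxima of $H_l$ over $R_l$ and $R_{l+1}$ respectively, where an empty maximum is $0$. Some node of $R_l$ satisfies a formula $\chi$ exactly when $x$ satisfies
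$$\langle\delta^*\rangle\big(\gamma_{c^0,c^1}\wedge\langle\delta^+\rangle(\cdots(\gamma_{c^{l-1},c^l}\wedge\langle\delta^+\rangle\chi)\cdots)\big),$$
read as $\langle\delta^*\rangle\chi$ for $l=0$. So the conditions $X_l\ge j$ and $Y_l\ge j$, for $j\le K$, have small formulas that are correct at the nodes $x$ under consideration.

The proof of (2) applies to any starting node and chain. With the one-element chain $c^l$, it gives $H_l(y)\le\Sigma_{c^l}(y)\le\Sigma_{c^0}(x)$ for $y\in R_l$. Hence $X_l\le\Sigma_{c^0}(x)$.

For $t\le K$, it follows that $\Sigma_{c^0}(x)\ge t$ if and only if one of the following holds for some chain:

- $X_l\ge K$ for some $l$;
- at least $t$ of the conditions $Y_l<j\le X_l$ are true, where $0\le l\le r$ and $1\le j\le K$.

A threshold and a disjunction over the $W^{O(W)}$ chains give a small formula. ∎

## 7. Eliminating Counting

### 7.1. Walks

Let $\varrho$ be a path of $m$ steps whose qualifiers are propositions. We view it as an automaton that walks on the tree. Its states are $Q=\{0,\dots,W-1\}$ with $W=O(m)$. For each $q<W-1$ there is one transition from $q$ to $q+1$, which is a test or a move along $\downarrow$, $\uparrow$, $\rightarrow$ or $\leftarrow$. In addition, some states have a $\downarrow$-loop or an $\uparrow$-loop.

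The axis $\downarrow^+$ becomes a $\downarrow$-move into a state with a $\downarrow$-loop, and $\uparrow^+$ is symmetric. The axis $\top$ becomes a state with an $\uparrow$-loop followed by a state with a $\downarrow$-loop.

Write $(x,q)\Rightarrow(y,q')$ if some walk, possibly empty, leads from $(x,q)$ to $(y,q')$. Thus $\varrho$ selects $y$ from $x$ exactly when $(x,0)\Rightarrow(y,W-1)$. For fixed states, this relation is empty or is given by a conjunctive query with $O(W)$ atoms. Such queries can be made acyclic [GKS06]. We include a proof for the sake of the size bound.

**Lemma 7.1.** *A unary conjunctive query with $n\ge2$ atoms over propositions, axes and their reflexive closures is defined by a positive formula of size $n^{O(n)}$.*

*Proof.* Take a match in some tree. Let $Z$ be the closure of its image under lowest common ancestors. Let $Z'$ consist of $Z$ and those children of nodes of $Z$ that have a descendant in $Z$. Then $|Z'|=O(n)$. Add edges as follows:

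- a $\downarrow$-edge from each node of $Z$ to its leftmost child in $Z'$, if there is one;
- a $\rightarrow$-edge from each such child in $Z'$ to the next one;
- a $\downarrow^+$-edge from each node of $Z'\setminus Z$ to the highest node of $Z$ below it.

Record the images of the variables and the propositions required of them. The result is a tree-shaped query that holds in the given tree and implies every atom of the original query. Read from the image of the free variable, it is a positive formula of size $O(n)$. There are $n^{O(n)}$ possible results, and we take their disjunction. ∎

Call a node-dependent set or vector $c(x)$ *simple* if each condition $c\le c(x)$ has a positive formula of size $W^{O(W)}$. Suppose that measures $f_c$ are monotone in $c$ and have (positive) cost at most $L$. Then $x\mapsto f_{c(x)}(x)$ has (positive) cost at most $W^{O(W)}L$, by the formula
$$\bigvee_c\big(c\le c(x)\ \wedge\ f_c\ge t\big).$$
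We call this operation *selection*.

For $S\subseteq Q$ put
$$S^x(y)=\{q' : (x,q)\Rightarrow(y,q')\text{ for some }q\in S\}.$$
A *family* $f$ consists of measures $f_S$, for $S\subseteq Q$, that are monotone in $S$. Its *transport* in direction $\delta$ is the family
$$f^\delta_S(x)=\sum_{y\in\delta^+(x)}f_{S^x(y)}(y).$$

**Lemma 7.2 (Transport).** *If all $f_S$ have cost at most $L$, then all $f^\delta_S$ have cost at most $M^{O(1)}L$. The same holds for positive cost, with $M_+$ in place of $M$.*

*Proof.* We express the sum through a clock system of cost $W^{O(W)}L$, and apply Proposition 6.3 or 6.4. All the other constructions in the proof are positive.

*Vertical directions.* Let $x=x_0,x_1,\dots$ be a $\delta$-path. Put $S_j=S^x(x_j)$, $c^0=0$ and $c^{j+1}=c^j\oplus S_j$. If $q$ has a $\delta$-loop, then $q\in S_j$ implies $q\in S_{j+1}$. So for such $q$ and for $1\le a\le W<j$, we have $q\in S_{j-a}$ if and only if $a\le c^j_q$.

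Let $j>W$. For each $a=1,\dots,W$, a walk from $x$ to $x_j$ makes a $\delta$-move whose upper end is $x_{j-a}$. A walk has at most $W-1$ non-loop transitions, so one of these moves is a loop. Therefore
$$q'\in S_j\iff(x_{j-a},q)\Rightarrow(x_j,q')\ \text{ for some }q\text{ with a }\delta\text{-loop and some }1\le a\le c^j_q. \tag{3}$$

For the child direction, define $\Gamma_c(y)$ by the right side of (3), with $c$ for $c^j$, with $y$ for $x_j$, and with the $a$-th ancestor of $y$ for $x_{j-a}$. Put $g_c(y)=f_{\Gamma_c(y)}(y)$. By (3), the terms of $f_S^\delta(x)$ at distance greater than $W$ add up to the sum of $\Sigma_{c^{W+1}}(y)$ over the nodes $y$ that are $W+1$ levels below $x$. Here $c^{W+1}$ is computed along the path from $x$ to $y$.

For the parent direction, the system runs $W+1$ levels below the node being counted. Define $\Gamma_c(y)$ by the right side of (3), with the $(W+1)$-th ancestor $\hat y$ of $y$ for $x_j$ and the $(W+1-a)$-th ancestor for $x_{j-a}$. Put $g_c(y)=f_{\Gamma_c(y)}(\hat y)$. The terms at distance greater than $W$ add up to $\Sigma_{c^{W+1}}(x)$.

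In both cases, a condition on a missing ancestor is false and a measure there is $0$. Each $\Gamma_c$ is simple by Lemma 7.1, so selection bounds the cost of the system.

Each $S_j$ with $j\le W$ is simple when viewed from the lower end of $x_0,\dots,x_j$. So is $c^{W+1}$, viewed from the lower end of $x_0,\dots,x_{W+1}$: for $1\le a\le W$, we have $c^{W+1}_q\ge a$ exactly when $q\in S_j$ for some $j\le W+1-a$. Selection and Lemma 4.6(1) and (2) now combine the distant terms with the terms at distances $1,\dots,W$.

*Horizontal directions.* By symmetry, let $\delta$ be the next sibling. For a following sibling $y$ of $x$, let $C(y)$ be the union of the sets $S^x(z)$ over all preceding siblings $z$ of $y$.

A walk from $x$ to $y$ must leave the union of the subtrees of these siblings. It does so from one of them, by an $\uparrow$-move to the parent of $y$, or by a $\rightarrow$-move to $y$ or a following sibling of $y$. Each of these destinations is available from every preceding sibling of $y$.

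Accordingly, let $\Gamma_c(y)$ be the set of states in which $y$ is reachable by a walk that begins with such a move out of a state $q$ with $c_q>0$. This set is simple by Lemma 7.1. It equals $S^x(y)$ when $c$ has support $C(y)$. Put $g_c(y)=f_{\Gamma_c(y)}(y)$.

Let $x_1$ be the next sibling of $x$, and let $c$ be the characteristic vector of the union of the sets $S^x(z)$ over $z=x$ and its preceding siblings. This vector is simple at $x$. In the run from $(x_1,c)$, the vector at each $y$ has support $C(y)$. Hence $f^\delta_S(x)=\Sigma_c(x_1)$.

For a fixed vector $c$, monotonicity shows that $\Sigma_c$ does not increase as we move right. So $\Sigma_c(x_1)\ge t$ is defined at $x$ by $\langle\rightarrow\rangle(\Sigma_c\ge t)$, which is false if $x_1$ does not exist. Selection completes the proof. ∎

### 7.2. Size of the translations

**Theorem 7.3 (Hardcoding one constraint).** *Let $\varrho$ be a path of $m$ steps whose qualifiers are propositions. Then $\varrho>k$ is equivalent to*

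1. *a positive formula of size $2^{O(m^2)}(k+2)^{O(m)}$;*
2. *a formula whose size is at most $2^{O(m^2)}(k+2)^{O(1)}$ and also at most $(m+1)^{O(m+\log(k+2))}$.*

*Proof.* Let $K$ be the least power of two that is at least $k+2$. Let $\iota_S$ be the constant measure $1$ if $W-1\in S$, and $0$ otherwise. Define the families
$$D=\iota+\iota^{\mathrm{child}},\qquad E=D^{\mathrm{next}}+D^{\mathrm{previous}}.$$
Let $u$ be the context node, and put $S(x)=\{0\}^u(x)$. If every walk from $u$ to $y$ visits $x$, then $S(y)=S(x)^x(y)$. This has two consequences.

- Suppose $x$ is not a proper ancestor of $u$. Then every walk from $u$ to a proper descendant of $x$ visits $x$. So $D_{S(x)}(x)$ counts the selected nodes in the subtree of $x$.
- Suppose $x$ is $u$ or an ancestor of $u$. Then every walk from $u$ to a sibling of $x$ visits $x$. So $E_{S(x)}(x)$ counts the selected nodes in the subtrees of the siblings of $x$.

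The number of nodes selected from $u$ is therefore
$$D_{S(u)}(u)+E_{S(u)}(u)+(\iota+E)^{\mathrm{parent}}_{\{0\}}(u).$$
The set $S(u)$ is simple. The expression uses a constant number of sums, selections and transports. Its positive cost is thus $M_+^{O(1)}$ and its cost is $M^{O(1)}$. Since $W=O(m)$, these are the stated bounds. ∎

By Theorem 3.1, the exponent $O(m)$ of $k$ in part (1) is optimal up to a constant factor. By part (2), Theorem 3.1 does not extend to formulas with negation.

**Corollary 7.4 (Cost of hardcoding).**

1. *Every positive qualifier of size $N$ is equivalent to a positive formula of size $2^{O(N^2)}$. There is a sequence of positive qualifiers for which every equivalent positive formula has size $2^{\Omega(N^2)}$.*
2. *Every qualifier of size $N$ is equivalent to a formula of size $2^{O(N\log N)}$.*

*Proof.* Eliminate the constraints from the inside out. For a constraint $\varrho>k$ with $m$ steps, replace its qualifiers by fresh propositions, apply Theorem 7.3, and substitute the translated qualifiers back.

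Put $\nu=m+\log(k+2)$. This step multiplies the size of the translated qualifiers by $2^{O(\nu^2)}$ in the positive case, and by $2^{O(\nu\log\nu)}$ in the general case. The numbers $\nu$ of all constraints add up to $O(N)$, which gives both upper bounds.

For the lower bound, the qualifier $\varrho_n>2^n$ has size $\Theta(n)$. By Theorem 3.1, an equivalent positive formula has size at least
$$\binom{2^{n-1}}{n}\ge\Big(\frac{2^{n-1}}{n}\Big)^n=2^{\Omega(n^2)}.\qquad∎$$

## 8. Conclusions

Negation-free hardcoding of negation-free CPath qualifiers costs $2^{\Theta(N^2)}$ in the worst case. It is polynomial in the constant for each fixed path, but the degree grows linearly with the length of the path. Negation makes the degree independent of the path, even though the constraint being expressed is monotone. For graded CTL, and for forward global counting without recursion through the counts, the gap to the graded $\mu$-calculus is at most a single exponential.

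The cost with negation is not fully determined. The qualifier $(\rightarrow)>k$ needs modal depth $\Omega(k)$, so this cost lies between $2^{\Omega(N)}$ and $2^{O(N\log N)}$. Our superexponential lower bound concerns the qualifier syntax of CPath. It does not cover target languages with union inside paths, a next-sibling axis, or shared subexpressions.
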